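# A Dynamic Programming Principle for the Mis-specified Q Function in Mean-Field Controls with Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gu, Guo, Wei and Xu introduced the integrated Q (IQ) function after observing that classical Q-learning, run in a mean-field population, ends at different tables in different runs. We ask what this mis-specified algorithm learns. For a table shared by the population, with noisy rewards and exploration rate $t^{-\alpha}$, we characterize the deterministic policies that it learns with positive probability, and we compute the limit tables. For $\alpha>1/2$, these policies are the solutions of a max–min Bellman equation: a deviation counts only if it pays both when one agent makes it and when all agents make it. For every $\alpha\in(0,1)$, the policies learned with only brief interruptions are those that resist all such deviations on at most $\lfloor1/\alpha\rfloor$ states. They need not be Nash equilibria or social optima, and the set of them does not depend on the initial distribution. Each threshold $\alpha=1/j$ decides, in some model, whether the social optimum can be learned.

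## 1 Introduction

**DPP and Q-learning.** In a Markov decision problem, the dynamic programming principle (DPP) has one solution, and Q-learning converges to it (Watkins and Dayan 1992). In a mean-field control (MFC), rewards and transitions also depend on the distribution of the population. Gu et al. (2019) proved a DPP for MFCs in terms of the IQ function, whose arguments are a state distribution and a local policy.

**The mis-specified Q function.** Their motivation was an experiment in which a whole population acts $\varepsilon$-greedily on one ordinary table $Q(s,a)$. Three runs gave three tables, and the differences were attributed to the initial distribution. The reported numbers have another feature, which was not discussed: *in every run, the two actions of one state are tied to all displayed digits*. This suggests that the limits obey a rule of their own. Which policies can the mis-specified Q function learn, and what equation do they satisfy?

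**A DPP for the mis-specified Q function.** Suppose the population follows a policy $\pi$, and some other action is profitable for a lone agent. Exploration raises the entry of that action until it becomes greedy. Then all agents in that state take it, and the mean field shifts. If the action is now unprofitable, its entry falls back within a few steps. The entry is thus pinned at a tie, while the population follows $\pi$ almost all the time.

Deviations at several states can also sustain one another when none survives alone. With exploration rate $\varepsilon_t\sim t^{-\alpha}$, $j$ deviations coincide at rate about $\varepsilon_t^j$, which is summable exactly when $j\alpha>1$.

We prove that this picture is exact in ergodic, nondegenerate models with Gaussian reward noise.

- A learned policy satisfies the max–min Bellman equation (3.2), and the limit table is its classical Q function truncated at its value (Theorem 3.1).
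- For $\alpha>1/2$, every solution of (3.2) is learned with positive probability from every initial condition. For general $\alpha$, the exact condition for learning with brief interruptions is stability against deviations on at most $\lfloor1/\alpha\rfloor$ states (Theorem 3.2 and Corollary 3.1).
- An ergodic version of the example of Gu et al. has exactly three learnable policies. Two are not Nash equilibria, and their tables have the two tie patterns seen in the experiment.

We do not claim that the algorithm always learns a deterministic policy, and we do not classify randomized limits.

**Relation to existing works.** Convergence results for state-action Q-learning in mean-field models identify the limit as an approximate solution of a mean-field game (MFG) or an MFC, according to a ratio of learning rates (Angiuli et al. 2022, 2023; An et al. 2024). Angiuli et al. (2023) smooth the policy and work with a unique globally stable equilibrium. The limits found here come from the discontinuity that smoothing removes. Equation (3.2) combines the two Bellman equations of Angiuli et al. (2022).

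The closest earlier work is Banchio and Mantegazza (2022), to whom the pinning mechanism is due; see also Wunder et al. (2010). They find a cooperative steady state with tied Q values in the fluid approximation of a stateless prisoner's dilemma. Gopalan and Thoppe (2022) study related sliding motions through differential inclusions. Bell et al. (2021) show that a convergent policy in a policy-dependent environment must be optimal against itself, and they also study limit behavior when the policy does not converge. We treat the stochastic recursion itself, with any finite numbers of states and actions and with a population that adjusts gradually. We obtain necessary and sufficient conditions, and the thresholds $1/j$ come from rare coincidences that a fluid limit discards.

Bertrand et al. (2025) and Askenazi-Golan et al. (2024) prove that Q-learners can reach cooperative equilibria of repeated games. Xu and Zhao (2024) show that, with constant learning rates in Bertrand-type games, only the Nash outcome is stochastically stable. Bharadwaj et al. (2026) design an algorithm that evaluates each action as if everyone took it. Here that test arises unplanned from ordinary Q-learning.

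**Outline of the paper.** Section 2 gives the framework. Section 3 proves the DPP and its converse. Section 4 returns to the motivating example, and Section 5 exhibits the thresholds.

**Notations.**

- $\mathcal S$ and $\mathcal A$ are finite. An *entry* is a pair $x=(s,a)$, and a *strict policy* is a map $\mathcal S\to\mathcal A$.
- $\|\cdot\|$ is the sup norm for functions and the $\ell^1$ norm for measures.
- *Step* $t$ leads from time $t$ to time $t+1$. We fix $\alpha\in(0,1)$ and put $\varepsilon_t=(t+1)^{-\alpha}$ and $n_t=t^{1-\alpha}$.
- $c$ and $C$ are positive constants that may change from line to line.

## 2 The Mathematical Framework

### 2.1 Review: MFCs and the IQ Function

Let the population have state distribution $\mu$ and action distribution $\nu$. An agent in state $s$ who takes action $a$ earns mean reward $r(s,\mu,a,\nu)$ and moves according to $P(s,\mu,a,\nu)$. The discount factor is $\gamma\in(0,1)$. A local policy $h:\mathcal S\to\mathcal P(\mathcal A)$ gives the action distribution and the next state distribution
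$$\nu(\mu,h)=\sum_s\mu(s)h(s),\qquad \Phi(\mu,h)=\sum_{s,a}\mu(s)h(s)(a)\,P(s,\mu,a,\nu(\mu,h)).$$
The IQ function at $(\mu,h)$ is the best discounted population reward attainable from $\mu$ when $h$ is used first.

We assume the following throughout.

**(A1)** $r$ and $P$ are Lipschitz in $(\mu,\nu)$, and all transition probabilities are at least some $p_0>0$.

**(A2)** For every strict policy $\rho$, the map $\Phi(\cdot,\rho)$ is a contraction.

Under (A1), condition (A2) holds when $P$ does not depend on the mean field, or depends on it weakly enough. The dependence of the reward may be arbitrarily strong.

Let $\mu^\rho$ be the fixed point of $\Phi(\cdot,\rho)$, and let $\nu^\rho=\nu(\mu^\rho,\rho)$. For $w:\mathcal S\to\mathbb R$, define
$$\mathcal T^\rho w(s,a)=r(s,\mu^\rho,a,\nu^\rho)+\gamma\sum_{s'}P(s,\mu^\rho,a,\nu^\rho)(s')\,w(s').$$
The value $V^\pi$ of a strict policy $\pi$ is the unique solution of $V^\pi(s)=\mathcal T^\pi V^\pi(s,\pi(s))$.

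### 2.2 Q-learning with a Shared Table

Start from arbitrary $Q_0,\mu_0,s_0$ and counts $N_0\equiv1$. Let $V_t(s)=\max_aQ_t(s,a)$, and let $g_t$ be the greedy policy, with ties broken in a fixed order. Step $t$ is as follows.

1. The population uses $h_t(s)=(1-\varepsilon_t)\delta_{g_t(s)}+\varepsilon_t\mathrm{Unif}(\mathcal A)$. Thus $\nu_t=\nu(\mu_t,h_t)$ and $\mu_{t+1}=\Phi(\mu_t,h_t)$.
2. With probability $\varepsilon_t$ the step is *exploratory*, written $e_t=1$, and the representative agent draws $a_t$ uniformly. Otherwise $e_t=0$ and $a_t=g_t(s_t)$. She moves to $s_{t+1}\sim P(s_t,\mu_t,a_t,\nu_t)$.
3. Only the entry $x_t=(s_t,a_t)$ is updated:
$$N_{t+1}(x_t)=N_t(x_t)+1,\qquad Q_{t+1}(x_t)=Q_t(x_t)+\frac{Y_t-Q_t(x_t)}{N_{t+1}(x_t)},$$
$$Y_t=r(s_t,\mu_t,a_t,\nu_t)+\sigma\xi_t+\gamma V_t(s_{t+1}).$$

Here $\sigma>0$, and the $\xi_t$ are independent standard Gaussians. The update and the learning rate are those of Gu et al. (2019). Each entry is the average of its initial value and its past *targets* $Y_u$. An entry that has been updated is almost surely never exactly equal to another entry.

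Let $\mathcal F_t$ be the history through $s_t$. Let $\mathcal F_t'$ also contain $(e_t,a_t)$, and write $\mathbb E_t'$ for expectation given $\mathcal F'_t$. Given $\mathcal F_t'$, the target has density at most $1/\sigma$. It is sub-Gaussian, uniformly for bounded $V_t$.

**Lemma 2.1** (Flow of the population). *For a strict policy $\rho$, let $m_t^\rho=\|\mu_t-\mu^\rho\|+\|\nu_t-\nu^\rho\|$. There are $C$ and $\theta<1$ such that, for $u\le v$,*
$$\sum_{t=u}^vm_t^\rho\le C\Big(1+\sum_{t=u}^v(\varepsilon_t+\mathbf 1_{g_t\ne\rho})\Big),$$
*and $m_v^\rho\le C(\theta^{v-u}+\varepsilon_u)$ if $g_t=\rho$ on $[u,v]$. Moreover, for every strict $\pi$,*
$$|\mathbb E_t'Y_t-\mathcal T^\rho V^\pi(x_t)|\le Cm_t^\rho+\gamma\|V_t-V^\pi\|.\tag{2.1}$$

*Proof.* By (A1) and (A2), $\|\mu_{t+1}-\mu^\rho\|\le\theta\|\mu_t-\mu^\rho\|+C(\varepsilon_t+\mathbf 1_{g_t\ne\rho})$. Also $\|\nu_t-\nu^\rho\|\le\|\mu_t-\mu^\rho\|+2(\varepsilon_t+\mathbf 1_{g_t\ne\rho})$. Iterating gives the first two bounds, and (A1) gives (2.1). ∎

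**Lemma 2.2** (Martingale facts). *In any filtration, let $X_i\in[0,1]$ be known at time $i+1$, with conditional mean $p_i$ at time $i$. Let $S_m$ be a martingale with $S_0=0$ and finite conditional variances.*

*(a) Almost surely, $\sum_{i<t}X_i=(1+o(1))\sum_{i<t}p_i+O(1)$ and $S_m=o(\langle S\rangle_m)+O(1)$.*

*(b) With probability at least $1-2\sum_{u\ge T}e^{-\log^2u}$, for all $T\le u\le v$,*
$$\tfrac12\sum_{u\le i<v}p_i-\log^2u\le\sum_{u\le i<v}X_i\le2\sum_{u\le i<v}p_i+\log^2u.$$

*(c) If the $X_i$ are indicators, then $\mathbb P(\sum X_i\ge j,\ \sum p_i\le\Lambda)\le\Lambda^j$.*

*(d) If the conditional variances are at most $C$, then $\mathbb P(\exists m:|S_m|\ge R+cm)\le\sum_mC(R+cm)^{-2}$. If the increments are uniformly conditionally sub-Gaussian, then $\mathbb P(\max_{i\le m}|S_i|\ge y)\le2e^{-cy^2/m}$.*

*Proof.* Part (a) is the martingale strong law. Part (d) consists of the Hájek–Rényi–Chow and Azuma inequalities. For (b), apply the maximal inequality to the supermartingales $\exp\sum(X_i-2p_i)$ and $\exp\sum(p_i/2-X_i)$. For (c), stop before $\sum p_i$ exceeds $\Lambda$. Each further event then has conditional probability at most $\Lambda$. ∎

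## 3 DPP for the Mis-specified Q Function

### 3.1 Ties: An Example

**Example 3.1** (Gu et al. 2019). The states are $L,H$ and the actions are ST, MV. Action ST keeps the state. Action MV switches it with probability $\lambda_L=0.5$ from $L$ and $\lambda_H=0.8$ from $H$. The discount factor is $1/2$, and the reward is
$$\mathbf 1_{s=H}+\psi(\mu(H)),\qquad\psi(m)=-m^2-10|m-0.4|.$$
With a constant exploration rate, the following tables were reported.

| $\mu_0(L)$ | $(L,\mathrm{ST})$ | $(L,\mathrm{MV})$ | $(H,\mathrm{ST})$ | $(H,\mathrm{MV})$ |
|---|---|---|---|---|
| 0.01 | **−4.41** | **−4.41** | −3.24 | −3.58 |
| 0.5 | −4.56 | −4.36 | **−3.45** | **−3.45** |
| 0.99 | −4.87 | −4.69 | **−3.78** | **−3.78** |

Several limits would be impossible without ties. If the table converges to a limit without ties, then the greedy policy is eventually constant and $\mu_t$ converges. The limit then solves an ordinary decision problem with reward $\mathbf 1_{s=H}$ plus a constant. This forces the policy "move at $L$, stay at $H$", which determines the constant.

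### 3.2 Stable Policies

Fix a strict policy $\pi$. Call $\bar s=(s,\pi(s))$ the *base entry* of $s$, and call all other entries *off-policy*. For a strict policy $\rho$, let
$$D(\rho)=\{s:\rho(s)\ne\pi(s)\},\qquad\Delta_\rho(s,a)=\mathcal T^\rho V^\pi(s,a)-V^\pi(s).$$
The *deviations* of $\rho$ are the entries $(s,\rho(s))$ with $s\in D(\rho)$.

**Definition 3.1** (Stability). An off-policy entry $x$ is *tempting* if $\Delta_\pi(x)>0$. A strict policy $\rho\ne\pi$ *blocks* $\pi$ if each of its deviations $x$ is tempting and has $\Delta_\rho(x)>0$. The policy $\pi$ is *$k$-stable* if no $\rho$ with $|D(\rho)|\le k$ blocks it.

We assume that $\pi$ is *nondegenerate*: $\Delta_\pi(x)\ne0$ and $\Delta_\rho(x)\neq0$ for every $\rho$ and each of its deviations $x$. If constants $c(s,a)$ are added to the rewards, this holds for Lebesgue-almost every choice of them. Indeed, each of these quantities is affine in the constants, with coefficient one on $c(x)$.

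**Definition 3.2** (Learning). The policy $\pi$ is *learned* if $Q_t$ converges and $\#\{u<t:g_u\ne\pi\}=O(n_t)$. It is *learned steadily* if, in addition, the maximal intervals $[u,v)$ on which $g_t\ne\pi$ satisfy $v-u=o(u^\alpha)$.

Exploration alone moves an agent off $\pi$ at order $n_t$ steps, so the first condition says that the greedy policy leaves $\pi$ no more often than this. The second says that departures are short compared with the wait between two explorations.

Both proofs follow the rescaled gaps in the table. Put $W_t(s)=Q_t(\bar s)$ and $d_t=Y_t-W_t(s_t)$. The *credit* of an off-policy entry $x=(s,a)$ is $Z_t(x)=N_t(x)(Q_t(x)-W_t(s))$. The update rule gives
$$Z_{t+1}(x)-Z_t(x)=d_t\Big(\mathbf 1_{x_t=x}-\frac{N_t(x)}{N_{t+1}(\bar s)}\mathbf 1_{x_t=\bar s}\Big).\tag{3.1}$$
The entry is *up* if its credit is nonnegative, and *down* otherwise. A down entry is updated only at exploratory steps.

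### 3.3 DPP: Necessary for Learning

Let $\pi^{s,a}$ be the policy that takes $a$ at $s$ and agrees with $\pi$ elsewhere.

**Theorem 3.1** (DPP for the mis-specified Q function). *Almost surely on the event that $\pi$ is learned, the following hold.*

*(1) $Q_t$ converges to $Q_*^\pi(s,a):=\min\{\mathcal T^\pi V^\pi(s,a),\,V^\pi(s)\}$.*

*(2) $\pi$ is 1-stable. Equivalently, for every $s$,*
$$V^\pi(s)=\max_{a\in\mathcal A}\ \min\big\{\mathcal T^\pi V^\pi(s,a),\ \mathcal T^{\pi^{s,a}}V^\pi(s,a)\big\}.\tag{3.2}$$

*(3) If $\rho$ blocks $\pi$ and $|D(\rho)|\le1/\alpha$, then for some $c>0$ there are infinitely many intervals $[t,t+ct^\alpha]$ on which $\rho$ is greedy. In particular, $\pi$ is not learned steadily.*

We first show that the credits of tempting entries are typically of order one. The method is the usual one of applying test functions to a random walk.

**Lemma 3.1** (Size of the credits). *Almost surely on the event that $\pi$ is learned, $V_t$ and $W_t$ tend to $V^\pi$, and $N_t(\bar s)\asymp t$. Moreover, each off-policy entry $x$ has $N_t(x)\asymp n_t$ and the following properties.*

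*(a) The upper density of $\{t:|Z_t(x)|\le\delta\}$ tends to zero as $\delta\to0$.*

*(b) If $x$ is tempting, the upper density of $\{t:Z_t(x)\le-M\}$ tends to zero as $M\to\infty$.*

*(c) If $x$ is not tempting, then $\limsup Z_t(x)/n_t<0$.*

*Proof.* Constants in this proof may be random. The orders of the counts follow from (A1), Lemma 2.2(a) and Definition 3.2. The limits $V_\infty$ and $W_\infty$ agree, since $g_t=\pi$ infinitely often. By Lemma 2.1, $m_t^\pi$ tends to zero in Cesàro mean. Averaging (2.1) over the updates of each base entry gives $\|W_\infty-V^\pi\|\le\gamma\|V_\infty-V^\pi\|$. Hence both limits equal $V^\pi$.

It follows that $|\mathbb E_t'd_t-\Delta_\pi(x_t)|\le b_t$, where $b_t=Cm_t^\pi+\|V_t-V^\pi\|+\|W_t-V^\pi\|$ is bounded and tends to zero in Cesàro mean. Summation by parts and Lemma 2.2(a) give
$$\sum_{u<t}\varepsilon_ub_u=o(n_t),\qquad\sum_{u<t}e_ub_u=o(n_t).\tag{3.3}$$

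Fix $x=(s,a)$ and write $Z_t=Z_t(x)$. In (3.1), a base update has conditional mean $O(\varepsilon_ub_u)$ and conditional second moment $O(\varepsilon_u^2)$. So the sum of these increments over $u<t$, with any bounded adapted weights, is $o(n_t)$. The same is true of the sum of their squares. Therefore, if $f$ has a bounded Lipschitz derivative,
$$f(Z_t)=\sum_{u<t:\,x_u=x}\mathbb E_u'\big[f(Z_u+d_u)-f(Z_u)\big]+o(n_t).\tag{3.4}$$

For an interval $I$, let $A_t(I)=\#\{u<t:x_u=x,\ Z_u\in I\}$. We claim that
$$\text{the upper density of }\{u:Z_u\in I\}\text{ is at most }C\limsup_tA_t(I)/n_t.\tag{3.5}$$
At a time $u<t$ with $s_u=s$, the entry $x$ is updated with probability at least $t^{-\alpha}/|\mathcal A|$. At a time with $s_u\ne s$, the credit does not change, and $s_{u+1}=s$ with probability at least $p_0$. Two applications of Lemma 2.2(a) prove (3.5).

(a) Take a smooth $f$ with $\mathbf 1_{[-\delta,\delta]}\le f\le\mathbf 1_{[-2\delta,2\delta]}$. Then $\mathbb E_u'f(Z_u+d_u)\le4\delta/\sigma$. By (3.4), $A_t([-\delta,\delta])\le C\delta n_t+o(n_t)$. Now apply (3.5).

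(b) Take $f(0)=0$ and $f'(z)=\max\{-1,\min\{z/M,0\}\}$. Then $f\ge0$, and each summand in (3.4) is at most $f'(Z_u)\mathbb E_u'd_u+C/M$. When $f'(Z_u)\ne0$, the update is exploratory. So (3.3) gives
$$0\le-\Delta_\pi(x)\,A_t((-\infty,-M])+Cn_t/M+o(n_t).$$
Apply (3.5) again.

(c) By convexity of the negative part, $Z_{u+1}^--Z_u^-\ge-\mathbf 1_{Z_u<0}(Z_{u+1}-Z_u)$. Summing and using (3.3),
$$Z_t^-\ge|\Delta_\pi(x)|\,A_t((-\infty,0))-o(n_t).$$
The times with $Z_u<0$ and $s_u=s$ have lower density at least $p_0$. Hence $A_t((-\infty,0))\ge cn_t$ for large $t$. ∎

*Proof of Theorem 3.1.* (1) The base entries converge to $V^\pi$, and no entry at $s$ has a limit above $V^\pi(s)$. By Lemma 3.1(b), a tempting entry has credit above some $-M$ infinitely often, so its limit is $V^\pi(s)$. By Lemma 3.1(c), any other off-policy entry $x$ is eventually updated only by exploration. By (3.3), its targets average to $\mathcal T^\pi V^\pi(x)$.

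(3) Let $x^1,\dots,x^j$ be the deviations of $\rho$, at states $s^1,\dots,s^j$, with $j\alpha\le1$. Put $\eta=\frac18\min\{1,\min_i\Delta_\rho(x^i)\}$. For an integer $M$, call time $t$ *ready* if:

- $g_t=\pi$, $s_t=s^1$, $\|W_t-V^\pi\|\le\eta$, and $N_t(\bar s)\ge t/M$ for all $s$;
- every off-policy $x$ has $n_t/M\le N_t(x)\le Mn_t$ and $Z_t(x)\le-1/M$;
- $Z_t(x^i)\ge-M$ for every $i$.

By Lemma 3.1, ready times have positive lower density for some $M$. It suffices to fix $M$ and argue on the event that this is so.

Let $R$ be a large constant. A *launch* at a ready time $t$ means that the next $j$ steps are exploratory, update $x^1,\dots,x^j$ in turn, and put each of their credits in $[R,R+1]$. It has conditional probability at least $c_{M,R}\,\varepsilon_t^j$.

After a launch, follow the process for $c_0t^\alpha$ steps. Declare failure, and stop, as soon as one of the following occurs:

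- (i) a step is exploratory;
- (ii) $\|W_u-W_t\|\ge1/(M^2n_t)$;
- (iii) $Z_u(x^i)\le0$ for some $i$;
- (iv) $Q_u(x^i)\ge\bar v:=(\|r\|+2)/(1-\gamma)$ for some $i$.

Until failure, all other off-policy entries are unchanged and down. Thus $g_u=\rho$, and $\|V_u\|\le\bar v$ for large $t$.

Failure (i) has probability at most $Cc_0$. The expected total variation of $W$ is at most $CMc_0/n_t$, so (ii) has probability at most $CM^3c_0$. Since $V_u\ge W_u$, an update of $x^i$ satisfies
$$\mathbb E_u'd_u\ge\Delta_\rho(x^i)-Cm_u^\rho-2\|W_u-V^\pi\|\ge\tfrac12\Delta_\rho(x^i)-Cm_u^\rho.$$
The sum of $m_u^\rho$ until failure is at most $C$, by Lemma 2.1. Likewise, $N_u(x^i)(\bar v-Q_u(x^i))$ starts above $R$ and has drift at least $2$ at each update. By Lemma 2.2(d), failures (iii) and (iv) together have probability at most $1/4$ when $R$ is large. Choose $R$ so, and choose $c_0$ small. Then every late launch succeeds with conditional probability at least $1/2$.

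The sum of $\varepsilon_t^j$ over ready times diverges. Lemma 2.2(a), applied along residue classes modulo $j$, gives infinitely many launches. Each is decided by the next ready time. By Lemma 2.2(a) again, asymptotically at least half of them succeed. This proves (3).

(2) Suppose $\rho$ blocks $\pi$ with $j=1$. The same argument gives at least $cn_t$ successful launches before time $t$. They yield disjoint intervals in $[0,2t]$ on which $g_u\ne\pi$, and the lengths of these intervals tend to infinity. This contradicts the bound $O(n_t)$ in Definition 3.2. Finally, 1-stability is equivalent to (3.2), because both terms in the minimum equal $V^\pi(s)$ when $a=\pi(s)$. ∎

### 3.4 DPP: Sufficient for Learning

**Theorem 3.2** (Verification theorem). *Let $k=\lfloor1/\alpha\rfloor$. If $\pi$ is $k$-stable, then from every initial condition it is learned steadily with positive probability.*

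The outer argument is a lock-in estimate in the sense of Borkar (2002). Counting simultaneous explorations recalls Kandori et al. (1993) and Young (1993). Two further difficulties arise here. An entry can become greedy without any exploration, because its base entry falls below it. Also, up entries at the same state can take turns being greedy, so that the population does not settle. Steps 1 and 5 below address these points.

*Proof.* Choose $0<\beta<\min\{\alpha,1-\alpha\}/4$, and then $0<\kappa<\beta/20$, such that
$$\gamma_1:=\frac{\gamma(4/p_0)^\beta}{1-\beta}<1,\qquad(k+1)(\alpha-4\kappa)>1.$$
Put $B_t=t^{\alpha+\kappa}$. A large constant $K$ is fixed in Step 6, and $T$ is taken large after $K$. Only constants written $C_K$ depend on $K$.

Let $I_T$ be the event that:

- $N_T(\bar s)\ge p_0T/2$ for every $s$, and $n_T\le N_T(x)\le2n_T$ for off-policy $x$;
- $\|Q_T-Q_*^\pi\|<T^{-2\beta}$, and $-2<Z_T(x)<-1$ for tempting $x$.

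This event has positive probability for large $T$. Indeed, any finite sequence of entries starting at $s_0$ can be visited, and the last update of each entry can place it in any open interval. Below, "with high probability" means with conditional probability given $\mathcal F_T$ tending to one as $T\to\infty$, uniformly on $I_T$. All times and steps considered are at least $T$.

Call a time *disturbed* if some entry is up. An *excursion* is a maximal interval of disturbed times. Outside excursions, $g_t=\pi$. Let $\tau>T$ be the first time $t$ at which one of the following fails.

- **(H1)** $\|V_t-V^\pi\|\le t^{-\beta}$, $\|W_t-V^\pi\|\le t^{-\beta}$, and only tempting entries are up.
- **(H2)** $N_t(\bar s)\ge p_0t/4$ for all $s$, and $n_t/K\le N_t(x)\le Kn_t$ for off-policy $x$.
- **(H3)** At most $k$ states have an up entry. If $t$ is disturbed, its excursion began no earlier than $t-t^\kappa$.

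We show that, with high probability, (H1)–(H3) hold at every finite $t\le\tau$. This forces $\tau=\infty$. From now on $t$ is such a time, so the three conditions are available at all earlier times.

By Gaussian tail bounds and Lemma 2.2(b), the following hold with high probability for all $u\le v$.

- **(R1)** $|\xi_u|\le3\sqrt{\log u}$ and $\sum_{u\le i<v}|\xi_i|\le C(v-u)+\log^2u$.
- **(R2)** Every entry is updated in $[u,u+B_u)$. There are at most $Cn_v$ exploratory steps in $[T,v)$. Also $N_v(x)\ge cn_v$ for all $x$, and $\sum_aN_v(s,a)\ge p_0v/3$ for all $s$.

For large $K$, these give the lower bounds in (H2) at time $t$.

**Step 1. Entries rarely go up.** A *rise* is the passage of an entry from down to up. It is caused either by an exploratory update of that entry or by an update of its base entry. In the second case we call it a *crossing*.

A tempting entry is *concealed* if it has been updated since $T$ and has been down at all times after its last update. Let $\mathcal G_u$ contain $\mathcal F_T$, the variables $(e_i,a_i,s_{i+1})$ for $i<u$, and the up or down status of all entries through time $u$. Let it also contain all $\xi_i$ with $i<u$, except those used in the last updates of currently concealed entries. This is a filtration.

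Given $\mathcal G_u$, the withheld noises are independent standard Gaussians, each conditioned to lie below a $\mathcal G_u$-measurable threshold. We prove this by induction. A concealed entry affects neither $g_u$ nor $V_u$, so it affects neither the population, nor the agent's motion, nor any target. Its value is an increasing affine function of its withheld noise, with known coefficients. Thus the next step uses only fresh variables independent of the withheld noises. For each old or new noise, it either reveals the value or reveals only that the value lies below a known threshold. This preserves the stated form. The same observations show that $\tau$ is a $\mathcal G$-stopping time.

Call step $u$ a *trigger* if it is exploratory, or if it causes the crossing of a concealed entry whose withheld noise is at least $-\log u$. Under (R1), the restriction on the noise is automatic.

For a concealed entry $x=(s,a)$ to cross, its noise must lie within
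$$y=\frac{N_u(x)|d_u|}{\sigma N_{u+1}(\bar s)}$$
of its threshold. Given $\mathcal G_u$, the variable $y$ is independent of this noise and has mean at most $C_Ku^{-\alpha}$. A standard Gaussian conditioned to lie below any threshold has density at most $1+z^-$ at $z$, by the Mills ratio bound. Hence
$$\mathbb P(\text{step }u\text{ is a trigger}\mid\mathcal G_u)\le C_Ku^{-\alpha}\log u\le u^{-\alpha+\kappa}\quad\text{on }\{u<\tau\}.\tag{3.6}$$

**Step 2. A first count of disturbed times.** An *interference* is an exploratory step at a disturbed time. A rise of a tempting entry $x=(s,a)$ at step $u$ is of one of three kinds.

- (i) The entry is updated at step $u$, or is concealed. Then step $u$ is a trigger, and we charge the rise to it.
- (ii) The rise is a crossing, and $x$ has already been up since the later of $T$ and its last update. Then $x$ last went down through an update of $\bar s$ made while $\bar s$ was not greedy. That step was an interference, and by (R2) it lies in $[u-B_u,u)$. We charge the rise to it.
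- (iii) The rise is a crossing, and $x$ has been neither updated nor up since $T$. This happens at most once per entry.

Every charged step is a trigger. It is charged at most $2|\mathcal A|$ times, and only by entries of the state that it visits.

By (3.6) and Lemma 2.2(b), with high probability there are at most $Ct^{2\kappa}$ triggers in $[t-4B_t,t)$ and at most $Cn_tt^\kappa$ in $[T,t)$. Every excursion starts with a rise. So (H3) gives
$$\#\{\text{disturbed times in }[t-2B_t,t)\}\le Ct^{3\kappa},\qquad\#\{\text{disturbed times in }[T,t)\}\le Cn_tt^{2\kappa}.\tag{3.7}$$
By Lemma 2.1, the sums of $m_u^\pi$ over these intervals obey the same bounds. Since $\varepsilon_u\le u^{-\beta}$, summation by parts and Lemma 2.2(b) give, with high probability,
$$\#\{\text{interferences in }[T,t)\}+\sum_{T\le u<t}e_u(m_u^\pi+u^{-\beta})\le Cn_tt^{-\beta/2}.\tag{3.8}$$

**Step 3. Accuracy of the table.** Consider the sum of the centered targets $Y_u-\mathbb E_u'Y_u$ of an entry $x$ over $[T,t)$. With high probability, it is at most $N_t(x)^{2/3}$ in absolute value for all $x$ and $t\le\tau$. This follows from Lemma 2.2(d), a union bound over the number of updates, and $N_T(x)\ge n_T$.

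Write $N=N_t(\bar s)$. The sum of $u^{-\beta}$ over the update times of $\bar s$ in $[T,t)$ is at most $N^{1-\beta}/(1-\beta)$. So (2.1) and (3.7) give
$$|W_t(s)-V^\pi(s)|\le\frac1N\Big(2T^{1-2\beta}+\frac{\gamma N^{1-\beta}}{1-\beta}+Cn_tt^{2\kappa}+N^{2/3}\Big)\le(\gamma_1+o(1))\,t^{-\beta},\tag{3.9}$$
where $o(1)$ refers to $T\to\infty$. An off-policy entry $x$ that is not tempting has been updated only by exploration. By (3.8), $|Q_t(x)-\mathcal T^\pi V^\pi(x)|\le Ct^{-\beta/2}$, so it is down at time $t$.

Next let $u\le v\le\min\{t,u+B_u\}$. By (H1), (H2), (3.7) and Lemma 2.2(d), with high probability
$$\|W_v-W_u\|\le\frac Cu\big(B_uu^{-\beta}+u^{3\kappa}+\sqrt{B_u}\log u\big)$$
for all such $u$ and $v$. After multiplication by $Kn_u$, the right side is below $u^{-\beta/2}$. By (R2), a credit therefore moves by less than $u^{-\beta/2}$ between time $u$ and the next update of its entry.

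This excludes rises of kind (iii). It also shows that a concealed entry can cross only if its last update, at some step $u$, left its credit in $[-u^{-\beta/2},0)$. An update does so with conditional probability at most $u^{-\beta/2}/\sigma$, and it accounts for at most one such crossing. By (H2) and Lemma 2.2(b), with high probability there are at most $C_Kn_tt^{-\beta/2}$ of them before $t$. Adding the crossings of kind (ii), which (3.8) bounds, we obtain
$$\#\{\text{crossings in }[T,t)\}\le C_Kn_tt^{-\beta/2}.\tag{3.10}$$

**Step 4. At most $k$ states deviate.** Count the steps that are either triggers in $[t-2t^\kappa,t)$ or interferences in $[t-2B_t,t)$. By (3.6) and (3.7), their conditional probabilities in the filtration $\mathcal G$ sum to at most $t^{-\alpha+4\kappa}$. By Lemma 2.2(c), the probability that $t\le\tau$, the preceding estimates hold, and this count exceeds $k$ is at most $t^{-(k+1)(\alpha-4\kappa)}$. This is summable. So with high probability the count is at most $k$ for every $t\le\tau$.

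Suppose $t$ is disturbed. By (H3) at time $t-1$, the step that started its excursion lies in $[t-2t^\kappa,t)$. Every rise from that step on is charged to one of the steps just counted. Thus the excursion so far, including its starting step, contains at most $k$ exploratory steps and at most $2k|\mathcal A|$ rises. These rises occur at no more than $k$ states. This proves the first part of (H3).

**Step 5. Excursions are short.** Divide each excursion into *phases*. A phase ends with the first step that is exploratory, changes the greedy policy, changes the set of up entries, or reaches $\tau$.

Consider a phase starting at time $u<\tau$ with greedy policy $\rho$. Let $z_u\ge0$ be the largest credit at that time. By Lemma 2.1 and nondegeneracy, after a bounded number of initial steps, each update of a deviation $x=(s,\rho(s))$ in this phase satisfies
$$\big|\mathbb E_v'[Y_v-q]-\Delta_\rho(x)\big|\le\tfrac12|\Delta_\rho(x)|\qquad\text{for all }q\in[W_u(s),V_u(s)].\tag{3.11}$$

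*Length of a phase.* The policy $\rho$ has at most $k$ deviations, all tempting, and it does not block $\pi$. So one of its deviations $x$ has $\Delta_\rho(x)<0$.

Except with probability $Ce^{-cn}$, a phase longer than $n$ updates $x$ at least $p_0n/2$ times in its first $n$ steps. The increments $d_v$ at these updates must sum to at least $-z_u$. For small fixed $\lambda>0$, the process $\exp\big(\lambda\sum(d_v+|\Delta_\rho(x)|/4)\big)$ is a supermartingale after the initial steps, by (3.11). The initial steps contribute a bounded factor to its mean. Hence
$$\mathbb P(\text{the phase is longer than }n\mid\mathcal F_u)\le Ce^{\lambda z_u-cn}.\tag{3.12}$$

With high probability, every phase therefore lasts at most $C(z_u+\log^2u)$ steps. By (R1), the quantity $z+\log^2t$ then grows by at most a constant factor $C_1\ge2$ per phase. It is $O(\log^2t)$ at the start of an excursion. So within the first $J$ phases, both the age of the excursion and all credits are at most $CC_1^J\log^2t$.

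Put $\delta=\kappa/(2\log C_1)$. It remains to show that the current excursion, begun at time $u_1$, has completed fewer than $\lceil\delta\log u_1\rceil$ phases.

*Number of phases.* By Step 4, all but a bounded number of these phases end with a *swap*. This is a non-exploratory update after which the updated entry $x$ is still up, but another entry $x'$ of the same state is greedy. Its *overshoot* is $N_{v+1}(x)(Q_v(x')-Q_{v+1}(x))$, where $v$ is the step.

Let $U$ be the sum of $Q(s,a)-W(s)$ over all entries that are up but not greedy. It is nonnegative and vanishes outside excursions. It increases only at exploratory steps and rises, each time by at most $C_K\sqrt{\log t}/n_t$. A swap decreases it by the overshoot divided by $N_{v+1}(x)$. By Step 4, the overshoots of the current excursion sum to at most $C_K\sqrt{\log t}$.

Call a swap *narrow* if its overshoot is at most $w=(\log u)^{-1/4}$, where $u$ is the start of its phase. Then all but $C_K(\log t)^{3/4}$ completed phases of the current excursion end with a narrow swap. We claim, however, that
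$$\mathbb P(\text{a phase starting at }u\text{ ends with a narrow swap}\mid\mathcal F_u)\le C(\log u)^{-1/4}.\tag{3.13}$$

Fix a deviation $x$ of $\rho$. Let $q$ be the second largest value at its state at time $u$, and put $X_v=N_v(x)(Q_v(x)-q)$. This is positive until the phase ends, and an update of $x$ adds $Y_v-q$ to it. By the Gaussian density bound, the update lands in $[-w,0]$ with probability at most $Cwe^{-\lambda X_v}$. It thus suffices to bound $\Sigma=\mathbb E[\sum e^{-\lambda X_v}\mid\mathcal F_u]$, where the sum runs over the updates of $x$ in the phase after the initial steps. There are two cases.

- Suppose $\Delta_\rho(x)>0$. Then $\mathbb E_v'e^{-\lambda(Y_v-q)}\le1-c$ for small $\lambda$. Telescoping $e^{-\lambda X_v}$ gives $c\Sigma\le1$.
- Suppose $\Delta_\rho(x)<0$. For a large constant $R$, Jensen's inequality gives $\mathbb E_v'e^{-\lambda\max\{Y_v-q,-R\}}\ge1+c$. The bounded process $\min\{e^{-\lambda X_v},e^{\lambda R}\}$ then has drift at least $ce^{-\lambda X_v}$ at each update. So $c\Sigma\le e^{\lambda R}$.

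This proves (3.13).

For any $u\ge T$, consider the first $J=\lceil\delta\log u\rceil$ phases that start at or after $u$. By (3.13), the probability that at least half of them end with narrow swaps is at most
$$2^J\big(C(\log u)^{-1/4}\big)^{J/2}\le u^{-2}.$$
With high probability this happens for no $u$. Since $u_1\ge t/2$ and $C_K(\log t)^{3/4}=o(\log t)$, the current excursion has completed fewer than $\lceil\delta\log u_1\rceil$ phases.

Its age and all credits are therefore at most $Ct^{\kappa/2}\log^2t<t^\kappa$. This completes (H3). It also gives $\|V_t-W_t\|\le Kt^\kappa/n_t=o(t^{-\beta})$, which with Step 3 completes (H1).

**Step 6. The exact order of the counts.** By (3.8), (3.10) and (H3), the excursions that start with or contain a crossing or an interference occupy at most $C_Kn_tt^{\kappa-\beta/2}\le n_t$ times before $t$. Every other excursion is a single phase, started by an exploratory update at an undisturbed time.

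Let $\ell_i$ be the length of the first phase of the excursion started by the $i$th exploratory step. Set $\ell_i=0$ if that step starts no excursion before $\tau$. If the step is $v$, the initial credit is at most $|d_v|$, so (3.12) gives $\mathbb E_v'\ell_i^2\le C$. Also $\ell_i$ is known once the next exploratory step is announced. By Lemma 2.2(d), with high probability $\sum_{i\le m}\ell_i\le C(m+n_T)$ for all $m$. With (R2), this gives
$$\#\{\text{disturbed times in }[T,t)\}\le Cn_t,\tag{3.14}$$
where $C$ does not depend on $K$.

Off-policy entries are updated only at disturbed times or exploratory steps. Hence $N_t(x)\le Cn_t$, again with $C$ independent of $K$. Choosing $K$ larger completes (H2). Thus $\tau=\infty$ with high probability.

**Step 7. Convergence.** On the event constructed above, Step 3 gives convergence of all entries that are not tempting. Let $x=(s,a)$ be tempting, and let $u$ be the last time in $[T,t]$ at which it is up, or $T$ if there is none. Then
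$$N_u(x)\big(Q_u(x)-V^\pi(s)\big)\ge-2-Kn_uu^{-\beta}.$$
Step $u$ changes the left side by $O(\sqrt{\log t})$. All later updates of $x$ before $t$ are exploratory, and their mean increments are at least $\Delta_\pi(x)-Cm_v^\pi-v^{-\beta}$. By (3.8) and the martingale bound of Step 3, $Q_t(x)\ge V^\pi(s)-C_Kt^{-\beta/2}$. Condition (H1) gives the matching upper bound.

So $Q_t\to Q_*^\pi$. By (3.14) and (H3), $\pi$ is learned steadily. ∎

**Corollary 3.1** (What the mis-specified Q function learns). *Let $\pi$ be nondegenerate, and fix any initial condition.*

*(1) For $\alpha\in(1/2,1)$, $\pi$ is learned with positive probability if and only if it satisfies (3.2).*

*(2) For $\alpha\in(0,1)$, $\pi$ is learned steadily with positive probability if and only if it is $\lfloor1/\alpha\rfloor$-stable.*

*In both cases the limit table is $Q_*^\pi$.*

### 3.5 Mis-specified Q Function vs IQ Function

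Keeping only the first term of the minimum in (3.2) gives the equation of a stationary MFG equilibrium. Such a policy has no tempting entry, so it is learnable for every $\alpha$. For any other learned policy, the actions tied with $\pi(s)$ in the limit table are exactly the profitable individual deviations.

Keeping only the second term gives the modified Bellman equation that Angiuli et al. (2022) use for asymptotic MFC. Its nondegenerate solutions also solve (3.2). For $\alpha>1/2$, they are therefore learned with positive probability by an algorithm that never estimates a distribution.

Integrating the limit table against $\mu^\pi$ and $\pi$ gives $\sum_s\mu^\pi(s)V^\pi(s)$, which is the true discounted population reward of $\pi$ from $\mu^\pi$. So the mis-specified table evaluates the policy it learns correctly. It differs from the IQ function in how it tests alternatives: it never charges an action for the effects that it has on rewards at other states.

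## 4 Example 3.1 Revisited

To fit Section 2, let ST switch the state with probability $\lambda_s/10$. Add Gaussian reward noise of any positive variance, and use the exploration rate $\varepsilon_t$. Write a policy as $(\pi(L),\pi(H))$.

**Proposition 4.1.** *For every $\alpha\in(0,1)$ and every initial condition, exactly three strict policies are learned with positive probability. Their limit tables, to two decimals, are as follows.*

| Policy | $(L,\mathrm{ST})$ | $(L,\mathrm{MV})$ | $(H,\mathrm{ST})$ | $(H,\mathrm{MV})$ |
|---|---|---|---|---|
| (ST, ST) | **−0.52** | **−0.52** | 1.25 | 0.62 |
| (MV, MV) | −0.36 | −0.17 | **0.70** | **0.70** |
| (MV, ST) | −10.38 | −10.09 | −8.83 | −9.28 |

*Proof.* Let $p$ and $q$ be the switching probabilities from $L$ and $H$ under $\pi$. Then $\mu^\pi(H)=p/(p+q)$. Writing $\psi_\pi=\psi(\mu^\pi(H))$, we have
$$\Gamma:=V^\pi(H)-V^\pi(L)=\frac2{1+p+q},\qquad V^\pi(L)=2\psi_\pi+p\Gamma.$$
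An off-policy entry $x$ at state $s$ has $\Delta_\pi(x)=\pm0.45\lambda_s\Gamma$. The sign is positive for $(L,\mathrm{MV})$ and $(H,\mathrm{ST})$, and negative for the other two entries. In particular, $0<|\Delta_\pi(x)|<1$. Moreover $\Delta_\rho(x)=\Delta_\pi(x)+\psi_\rho-\psi_\pi$.

The policies (ST, ST) and (MV, MV) both have $\mu^\pi(H)=5/13$ and $\psi_\pi\approx-0.30$. For (MV, ST) and (ST, MV), $\psi_\pi$ is about $-5.36$ and $-3.42$. Distinct values differ by more than one, so all four policies are nondegenerate.

The policy (MV, ST) has no tempting entry. Each of (ST, ST) and (MV, MV) has one, whose adoption leads to $\rho=(\mathrm{MV},\mathrm{ST})$ and gives $\Delta_\rho<0$. So these three policies are $k$-stable for all $k$. The policy (ST, MV) is blocked by (MV, MV). Theorems 3.1 and 3.2 now give the result. ∎

The first row has the tie and the ordering of the first run in Example 3.1. The second row has those of the other two runs. The only strict policy that is a Nash equilibrium is (MV, ST), with mean reward about $-4.50$ per step, against $0.08$ for the other two. Since we have changed the model and let exploration vanish, this comparison concerns the pattern of the reported tables and not their numerical values.

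## 5 Additional Example

We show that each threshold $1/j$ occurs even under a weaker notion of learning than Definition 3.2.

**Model set-up.** Fix $j\ge2$. Let $\mathcal S=\{0,1,\dots,j\}$ and $\mathcal A=\{0,1\}$, and let every next state be uniform. Put $y=(j+1)\nu(1)$. The mean reward is $a\,\chi(y)$ at the states $1,\dots,j$, and $-2y-a$ at state $0$. Here $\chi$ interpolates linearly the values
$$\chi(0)=\chi(j)=\chi(j+1)=1,\qquad\chi(1)=\dots=\chi(j-1)=-1.$$
Under the uniform distribution, the population reward is at most $-y/(j+1)$. So $\pi\equiv0$ is the unique MFC optimum from that distribution, among all relaxed controls.

**Proposition 5.1.** *Let $E$ be the event that $Q_t$ converges and the frequency of $\{g_t=\pi\}$ tends to one. Then $\mathbb P(E)>0$ if and only if $\alpha>1/j$.*

*Proof.* Here $V^\pi=0$, $\Delta_\rho(0,1)\le-1$, and $\Delta_\rho(s,1)=\chi(|D(\rho)|)$ for $s\ge1$. So $\pi$ is nondegenerate, and its only blocking policy is the policy $\rho$ with $D(\rho)=\{1,\dots,j\}$. If $\alpha>1/j$, Theorem 3.2 gives $\mathbb P(E)>0$.

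Let $\alpha\le1/j$. The first paragraph of the proof of Lemma 3.1 shows that $V_t,W_t\to0$ on $E$. Also $N_t(s,1)/N_t(s,0)\to0$, and the entry $(0,1)$ has limit at most $-1$. Call a time *regular* if $\|V_t\|$, $\|W_t\|$ and these ratios are below a small fixed constant, and $(0,1)$ is down. On $E$, all late times are regular.

At a late regular time with $g_t=\rho$, a visit to $s\ge1$ changes the credit of $(s,1)$ by an amount with mean at least $1/2$ and bounded variance. From such a time, with probability at least $c$, the next $j+1$ steps keep $\rho$ greedy and lift all $j$ credits above a large constant, unless regularity fails first. By Lemma 2.2(d), with probability at least $1/2$ none of them then returns to zero while times remain regular.

So with probability at least $c/2$, either $\rho$ stays greedy forever or a later time is not regular. Apply Lévy's zero–one law to the events $E\cap\{\text{all }t\ge n\text{ are regular}\}$. It follows that, almost surely on $E$, $g_t=\rho$ only finitely often.

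On $E$, every late non-exploratory update of an entry $x=(s,1)$ therefore has mean target at most $-1/2$. Let $G_t$ count these updates before time $t$. Lemma 2.2(a) gives
$$N_t(x)Q_t(x)\le-G_t/2+Cn_t+o(N_t(x)),\qquad N_t(x)\le G_t+Cn_t.$$
When $x$ is up, $Q_t(x)\ge W_t(s)=o(1)$, so $G_t=O(n_t)$ at those times. Since $G_t$ grows only at those times, the bound holds for all $t$.

If $x$ is up at time $u$ and $s_u\ne s$, then it is still up at $u+1$, and $s_{u+1}=s$ with probability $1/(j+1)$. Hence $x$ is up at only $O(n_t)$ times before $t$. Thus $\pi$ is learned on $E$. Theorem 3.1(3) now makes $\rho$ greedy infinitely often, which is a contradiction unless $\mathbb P(E)=0$. ∎
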